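\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\pf{\noindent{\bf Proof.  }}
\def\qed{\hfill$\Box$\medskip}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Stable perturbations and the Moore--Penrose inverse of closed operators with arbitrary range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the theory of stable perturbations to all densely defined closed operators between Hilbert spaces, with no closed range and no common domain. Let $\hat\rho(T,S)$ be the supremum over $t>0$ of the gap between the graphs of $tT$ and $tS$. We prove that $\hat\rho(T,S)<1$ if and only if $S=ATB^{-1}$ with $A,B$ bounded and coercive. In that case $\hat\rho(T,S)$ is the least possible value of $\max\{\|I-A\|,\|I-B\|\}$. The Moore--Penrose inverse always satisfies $\hat\rho(T^\dag,S^\dag)\le\sqrt2\,\hat\rho(T,S)$, and $\sqrt2$ is optimal. We apply these results to holomorphic families, regularization and contraction semigroups. We also prove an implicit function theorem without closed range for $C^1$ maps whose derivative is $\hat\rho$--continuous.
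\end{abstract}

\section{Introduction}

Stable perturbations are the infinite-dimensional substitute for rank-preserving perturbations of a matrix. For a Hilbert space operator $T$ with closed range, stability of $\bar T=T+\delta T$ means that $R(\bar T)\cap\ker T^\dag=\{0\}$. The notion is due to Chen and Xue \cite{CX}. For small bounded $\delta T$ it leads to the operator form of Wedin's estimate \cite{We},
$$\|\bar T^\dag-T^\dag\|\le\frac{1+\sqrt5}{2}\,\|\bar T^\dag\|\|T^\dag\|\|\delta T\|.$$

Du and Xue \cite{DX} carried this analysis over to closed operators by measuring $\delta T$ with the graph inner product on $D(T)$; see also \cite{DX2,KR}. For bounded operators, the metrics and manifolds on which $T\mapsto T^\dag$ is continuous are studied in \cite{CMM,CM}. These results concern operators with closed range. They leave out every compact operator of infinite rank, and also the Laplacian on $\mathbb R^n$. Moreover, an additive perturbation cannot move the domain.

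Three questions therefore arise. What is a stable perturbation when $T^\dag$ is unbounded? What do such perturbations look like? In what sense is $T^\dag$ stable under them?

We answer them by using all the graph inner products $(x,y)+t^2(Tx,Ty)$, $t>0$, at once. For densely defined closed $T$ and $S$, let $\hat\rho(T,S)\in[0,1]$ be the supremum over $t$ of the gap between the graphs of $tT$ and $tS$. In the setting of \cite{DX}, with $\|\delta TT^\dag\|<1$, the condition $\hat\rho(T,\bar T)<1$ is equivalent to stability (Proposition \ref{cx}). Our main results, Theorems \ref{dist}--\ref{mp}, hold in general. They give
$$\hat\rho(T,S)<1\iff S=ATB^{-1}\ \text{with $A,B$ bounded and coercive},$$
an exact formula for the best $A$ and $B$ in norm, and the sharp bound
$$\hat\rho(T^\dag,S^\dag)\le\sqrt2\,\hat\rho(T,S).$$
Theorem \ref{hol} characterizes the holomorphic families that are locally holomorphically equivalent to a constant one. Section 4 treats linear equations. There we also show that nonnegative self-adjoint operators $L,M$ satisfy $\sup_t\|e^{-tL}-e^{-tM}\|<1$ exactly when $M=C^*LC$ with $C$ coercive. In Section 5 we prove that the level sets of a $C^1$ map $F$ with $\hat\rho$--continuous derivative are $C^1$ manifolds with tangent spaces $\ker F'(x)$. The rank theorem based on stable perturbations \cite{Ma} needs $F'(x)$ to have closed range.

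Several earlier ideas are used or paralleled here. Two-sided multiplicative perturbations are a standard hypothesis in matrix analysis \cite{EI}, and two-sided factorizations are used to compare ill-posed problems in \cite{KH}. For invertible matrices, the equivalence displayed above reduces to the description of products of two accretive matrices in \cite{BJ}; see \cite{RM} for related multiplier theorems. Theorem \ref{dist} has the form of Arveson's distance formula \cite{Ar}, and Theorem \ref{main} is an analogue of Lance's theorem on close nests \cite{La}. Our main tool is a known splitting lemma for bilinear forms from operator space theory \cite{PS,HM}.

\section{Preliminaries}

Throughout, $H$ and $K$ are real or complex Hilbert spaces. We write $B(H,K)$ for the bounded operators and $C(H,K)$ for the densely defined closed operators. The domain, range and graph of $T$ are $D(T)$, $R(T)$ and $G(T)\subset H\oplus K$. An equality of operators includes equality of domains. The orthogonal projection onto a closed subspace $M$ is $P_M$, and $P_T$ stands for $P_{G(T)}$. Recall that
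$$G(T)^\perp=\{(-T^*y,y):y\in D(T^*)\}.$$

\begin{definition}
The Moore--Penrose inverse $T^\dag\in C(K,H)$ of $T\in C(H,K)$ is defined on $R(T)+R(T)^\perp$ by $T^\dag(Tx+z)=x$ for $x\in D(T)\cap(\ker T)^\perp$ and $z\perp R(T)$.
\end{definition}

It is bounded exactly when $R(T)$ is closed. For closed subspaces $M,N$ put
$$\delta(M,N)=\|(I-P_N)P_M\|,\qquad\hat\delta(M,N)=\max\{\delta(M,N),\delta(N,M)\}.$$

\begin{lemma}\label{gap}{\rm\cite[I.6.8, IV.2.1]{Ka}}
We have $\hat\delta(M,N)=\|P_M-P_N\|$. If $\hat\delta(M,N)\le\eps<1$, then $\delta(M,N)=\delta(N,M)$, the projection $P_M$ maps $N$ onto $M$, and $\|P_Mv\|\ge\sqrt{1-\eps^2}\,\|v\|$ for $v\in N$.
\end{lemma}

A bounded operator $Z$ is called \emph{coercive} if $\operatorname{Re}(Zx,x)\ge c\|x\|^2$ for some $c>0$ and all $x$. Equivalently, $\|I-sZ\|<1$ for some $s>0$. A coercive operator is invertible, and its inverse and adjoint are coercive.

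\begin{lemma}\label{onto}
If $\hat\delta(M,N)<1$, $Z$ is coercive and $ZM\subset N$, then $ZM=N$.
\end{lemma}
\pf The operator $P_MZ|_M$ is coercive on $M$, hence onto. Given $v\in N$, choose $m\in M$ with $P_MZm=P_Mv$. Then $Zm-v\in N\cap M^\perp=\{0\}$.\qed

The next lemma is the Hilbert space form of \cite[Lemma 3.1]{HM}. It is credited there to Pisier and Shlyakhtenko and, in this precise form, to Xu. We include a proof, which uses the diagonalization idea of \cite[Proposition 1.7]{PS}.

\begin{lemma}\label{split}
Let $E,E'$ be vector spaces, let $H_1,H_2$ be Hilbert spaces, and let $a_i\colon E\to H_i$ and $b_i\colon E'\to H_i$ be linear. Suppose that a sesquilinear form $u$ on $E\times E'$ satisfies
$$|u(x,y)|\le\|a_1x\|\|b_1y\|+\|a_2x\|\|b_2y\|.$$
Then $u(x,y)=(X_1a_1x,b_1y)+(X_2a_2x,b_2y)$ for some contractions $X_i\in B(H_i)$.
\end{lemma}
\pf Fix $x_1,\dots,x_n\in E$ and $y_1,\dots,y_n\in E'$. Let $\xi_i,\eta_i\colon\ell^2_n\to H_i$ have the columns $a_ix_k$ and $b_iy_k$, respectively. We claim that
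\begin{equation}\label{tr}
\Big|\sum_ku(x_k,y_k)\Big|\le\|\xi_1\eta_1^*\|_1+\|\xi_2\eta_2^*\|_1,
\end{equation}
where $\|\cdot\|_1$ is the trace norm. For $\theta>0$ put
$$p_i=\xi_i^*\xi_i+\theta I,\quad q_i=\eta_i^*\eta_i+\theta I,\quad
h_i=p_i^{-1/2}\big(p_i^{1/2}q_ip_i^{1/2}\big)^{1/2}p_i^{-1/2}.$$
Then $h_ip_ih_i=q_i$, so that $\tr(p_ih_i)=\tr(q_ih_i^{-1})=\|p_i^{1/2}q_i^{1/2}\|_1$.

Two positive definite matrices can be diagonalized by one congruence. Thus $h_i=g\diag(\lambda_{i1},\dots,\lambda_{in})g^*$ with $g$ invertible and all $\lambda_{ik}>0$. Put $x_k'=\sum_jg_{jk}x_j$ and $y_k'=\sum_j((g^*)^{-1})_{jk}y_j$. Then $\sum_ku(x_k',y_k')=\sum_ku(x_k,y_k)$, and
$$\sum_k\lambda_{ik}\|a_ix_k'\|^2\le\tr(p_ih_i),\qquad
\sum_k\lambda_{ik}^{-1}\|b_iy_k'\|^2\le\tr(q_ih_i^{-1}).$$
By the hypothesis and the Cauchy--Schwarz inequality, the left side of \eqref{tr} is at most $\sum_i\|p_i^{1/2}q_i^{1/2}\|_1$. Letting $\theta\to0$ proves \eqref{tr}.

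The pairs $(\xi_1\eta_1^*,\xi_2\eta_2^*)$ form a linear subspace of the $\ell^1$--sum of the trace classes of $H_1$ and $H_2$. By \eqref{tr}, $\sum_ku(x_k,y_k)$ is a well-defined linear functional of norm at most one on it. A Hahn--Banach extension is given by two contractions $X_1,X_2$, and $n=1$ gives the assertion.\qed

\section{Perturbation analysis of the M-P inverse without closed range}

In this section we describe the stable perturbations of an arbitrary closed operator. We then give the expression and the perturbation bound for the Moore--Penrose inverse.

\begin{definition}
For $T,S\in C(H,K)$ put
$$\rho(T,S)=\sup_{t>0}\delta\big(G(tT),G(tS)\big),\qquad
\hat\rho(T,S)=\sup_{t>0}\|P_{tT}-P_{tS}\|.$$
We call $S$ a stable perturbation of $T$ if $\hat\rho(T,S)<1$.
\end{definition}

The function $\hat\rho$ is a metric, bounded by $1$, and $\hat\rho(T,S)=\max\{\rho(T,S),\rho(S,T)\}$. If $\hat\rho(T,S)<1$, then $\hat\rho(T,S)=\rho(T,S)$ by Lemma \ref{gap}.

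Let $\mathcal D=\{B\oplus A:B\in B(H),\,A\in B(K)\}$ and
$$\mathcal I(T,S)=\{Z\in\mathcal D:ZG(T)\subset G(S)\}=\{B\oplus A:AT\subset SB\}.$$
This is a linear space, and $\mathcal I(tT,tS)=\mathcal I(T,S)$ for all $t>0$.

\begin{lemma}\label{form}
For $Z=B\oplus A\in\mathcal D$, the number $\sup_{t>0}\|(I-P_{tS})ZP_{tT}\|$ is the least $\eps\ge0$ such that
\begin{equation}\label{rel}
|(ATx,y)-(Bx,S^*y)|\le\eps\big(\|Tx\|\|y\|+\|x\|\|S^*y\|\big)
\end{equation}
for all $x\in D(T)$ and $y\in D(S^*)$.
\end{lemma}
\pf Pair $Z(x,tTx)$ with $(-tS^*y,y)\in G(tS)^\perp$. We see that $\|(I-P_{tS})ZP_{tT}\|\le\eps$ if and only if the left side of \eqref{rel} is always at most
$$\eps\,t^{-1}\big(\|x\|^2+t^2\|Tx\|^2\big)^{1/2}\big(\|y\|^2+t^2\|S^*y\|^2\big)^{1/2}.$$
Now use $\inf_{t>0}t^{-2}(a^2+t^2b^2)(c^2+t^2d^2)=(bc+ad)^2$ for $a,b,c,d\ge0$.\qed

\begin{theorem}\label{dist}
For all $T,S\in C(H,K)$ and $Z\in\mathcal D$,
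$$\min_{Z'\in\mathcal I(T,S)}\|Z-Z'\|=\sup_{t>0}\|(I-P_{tS})ZP_{tT}\|.$$
In particular,
\begin{equation}\label{rho}
\rho(T,S)=\min\big\{\max\{\|I-A\|,\|I-B\|\}:AT\subset SB\big\}.
\end{equation}
\end{theorem}
\pf Let $Z=B\oplus A$ and let $\eps$ be the supremum. If $Z'\in\mathcal I(T,S)$, then $(I-P_{tS})Z'P_{tT}=0$ for every $t$. Hence $\eps\le\|Z-Z'\|$.

Conversely, \eqref{rel} and Lemma \ref{split} give $X\in B(K)$ and $Y\in B(H)$, of norm at most $\eps$, with
$$(ATx,y)-(Bx,S^*y)=(XTx,y)-(Yx,S^*y).$$
So $((B-Y)x,S^*y)=((A-X)Tx,y)$ for $x\in D(T)$ and $y\in D(S^*)$. Since $S^{**}=S$, this says that $(B-Y)x\in D(S)$ and $S(B-Y)x=(A-X)Tx$. Thus $Z'=(B-Y)\oplus(A-X)$ lies in $\mathcal I(T,S)$, and $\|Z-Z'\|\le\eps$.\qed

If $AT\subset SB$, then $B\ker T\subset\ker S$ and $AR(T)\subset R(S)$. Applying \eqref{rho} in both directions, we get
\begin{equation}\label{ker}
\hat\delta(\ker T,\ker S)\le\hat\rho(T,S),\qquad
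\hat\delta\big(\overline{R(T)},\overline{R(S)}\big)\le\hat\rho(T,S).
\end{equation}

\begin{theorem}\label{main}
For $T,S\in C(H,K)$ the following are equivalent:
\begin{enumerate}
\item[$(1)$] $\hat\rho(T,S)<1$;
\item[$(2)$] $S=ATB^{-1}$ for some coercive $A\in B(K)$ and $B\in B(H)$.
\end{enumerate}
In this case $\eps=\hat\rho(T,S)$ is the minimum of $\max\{\|I-A\|,\|I-B\|\}$ over all invertible $A,B$ with $S=ATB^{-1}$. For each such pair,
\begin{equation}\label{expr}
S^\dag=P_{(\ker S)^\perp}\,BT^\dag A^{-1}P_{\overline{R(S)}}.
\end{equation}
If moreover $T^\dag$ is bounded, then $\|S^\dag\|\le\dfrac{1+\eps}{1-\eps}\|T^\dag\|$.
\end{theorem}
\pf $(1)\Rightarrow(2)$. Theorem \ref{dist} gives $Z=B\oplus A\in\mathcal I(T,S)$ with $\|I-Z\|=\eps<1$. This $Z$ is coercive, so $ZG(T)=G(S)$ by Lemma \ref{onto}. That is, $S=ATB^{-1}$. By \eqref{rho}, no other pair is closer to the identity.

$(2)\Rightarrow(1)$. Both $Z=B\oplus A\in\mathcal I(T,S)$ and $Z^{-1}\in\mathcal I(S,T)$ are coercive. Each therefore has a multiple at distance less than $1$ from $I$, and \eqref{rho} applies.

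Let $y\in D(S^\dag)$ and $y_0=P_{\overline{R(S)}}\,y$. Then $A^{-1}y_0\in R(T)$, and $x=BT^\dag A^{-1}y_0$ solves $Sx=y_0$. So $S^\dag y=P_{(\ker S)^\perp}x$. The two sides of \eqref{expr} have the same domain, because $\overline{R(T)}\cap D(T^\dag)=R(T)$. The norm bound follows by taking an optimal pair.\qed

We now compare our definition with that of Chen and Xue. As in \cite{DX}, let $D_T$ be $D(T)$ with the norm $(\|x\|^2+\|Tx\|^2)^{1/2}$, and let $\|\delta T\|_T$ be the norm in $B(D_T,K)$.

\begin{proposition}\label{cx}
Let $T\in C(H,K)$ have closed range, and let $\delta T\in B(D_T,K)$ satisfy $\|\delta TT^\dag\|<1$. Then $\bar T=T+\delta T$ is closed, and $\hat\rho(T,\bar T)<1$ if and only if $R(\bar T)\cap\ker T^\dag=\{0\}$. In that case
$$\hat\rho(T,\bar T)\le\frac{\|\delta T\|_T\,(1+\|T^\dag\|^2)^{1/2}}{1-\|\delta TT^\dag\|}.$$
\end{proposition}
\pf Put $N=\ker T$ and $A=I+\delta TT^\dag$. Then $A$ is coercive, $\bar T=AT+\delta TP_N$, and $\|\delta TP_N\|\le\|\delta T\|_T$. So $\bar T$ is closed.

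If $\hat\rho(T,\bar T)<1$, then $R(\bar T)\cap R(T)^\perp=\{0\}$ by \eqref{ker}. Conversely, assume that this intersection is zero. Since $A$ is the identity on $R(T)^\perp$, we have $K=AR(T)+R(T)^\perp$. Also $AT=\bar T(I-P_N)$, so $AR(T)\subset R(\bar T)$. It follows that $R(\bar T)=AR(T)$.

Hence $C=T^\dag A^{-1}\delta TP_N$ satisfies $ATC=\delta TP_N$, and
$$\bar T=AT(I+C+\lambda P_N)\quad\text{for all }\lambda\ge0.$$
Because $C=CP_N$, the last factor is coercive for $\lambda=\|C\|^2/2$. Theorem \ref{main} gives $\hat\rho(T,\bar T)<1$. Finally $C^2=0$, so $\bar T=AT(I-C)^{-1}$ and $\hat\rho(T,\bar T)\le\max\{\|\delta TT^\dag\|,\|C\|\}$. Both numbers obey the stated bound.\qed

\begin{rem}{\rm
Lemma \ref{form} with $Z=I$ is a convenient way to estimate $\hat\rho$. Let $T=-\Delta$ and $S=-\operatorname{div}a\nabla$ on $L^2(\mathbb R^n)$, where the matrix $a$ is measurable, Hermitian, bounded and uniformly positive. With $\kappa=\|a^{1/2}-a^{-1/2}\|_\infty$ we have
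$$|(Tx,y)-(x,Sy)|\le\kappa\,(Tx,x)^{1/2}(Sy,y)^{1/2}\le\tfrac\kappa2\big(\|Tx\|\|y\|+\|x\|\|Sy\|\big).$$
Hence $\hat\rho(T,S)\le\kappa/2$. Here neither range is closed, and in general the domains differ.}
\end{rem}

\begin{theorem}\label{mp}
For all $T,S\in C(H,K)$,
$$\hat\rho(T^\dag,S^\dag)\le\sqrt2\,\hat\rho(T,S).$$
The constant $\sqrt2$ is optimal, even for $3\times2$ matrices. If both ranges are closed, then also
$$\|S^\dag-T^\dag\|\le\sqrt2\,\hat\rho(T,S)\big(\|S^\dag\|+\|T^\dag\|\big).$$
\end{theorem}
\pf Let $\eps=\hat\rho(T,S)$. By \eqref{rho}, choose $A,B$ with $AT\subset SB$ and $\|I-A\|,\|I-B\|\le\eps$. Let $P,P',Q,Q'$ be the orthogonal projections onto $\overline{R(T)}$, $\overline{R(S)}$, $(\ker T)^\perp$ and $(\ker S)^\perp$. By \eqref{ker}, $\|P-P'\|\le\eps$ and $\|Q-Q'\|\le\eps$. Put
$$\tilde A=AP+(I-P')(I-P),\qquad\tilde B=Q'BQ+I-Q.$$
Let $y=Tx+z$ with $x=Qx$ and $z\perp R(T)$. Then $\tilde Ay=SBx+(I-P')z$ lies in $D(S^\dag)$, and $S^\dag\tilde Ay=Q'Bx=\tilde BT^\dag y$. Thus $\tilde BT^\dag\subset S^\dag\tilde A$. Moreover,
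$$I-\tilde A=(I-A)P+P'(I-P),\qquad I-\tilde B=(I-Q')Q+Q'(I-B)Q.$$
Each of the four terms has norm at most $\eps$. The first two act on orthogonal subspaces, and the last two have orthogonal ranges. So $\|I-\tilde A\|$ and $\|I-\tilde B\|$ are at most $\sqrt2\,\eps$. By \eqref{rho} and symmetry, $\hat\rho(T^\dag,S^\dag)\le\sqrt2\,\eps$. For closed ranges, use
$$S^\dag-T^\dag=S^\dag(I-\tilde A)-(I-\tilde B)T^\dag.$$

For optimality, take $0<\eps<1$, $\eta>0$ and
$$T_\eta=\begin{pmatrix}1&0\\0&\eta\\0&0\end{pmatrix},\qquad
S_\eta=\begin{pmatrix}1&0&0\\\eps&1&0\\0&\eps&1\end{pmatrix}T_\eta.$$
Theorem \ref{main} gives $\hat\rho(T_\eta,S_\eta)\le\eps$. As $\eta\to0$, the matrices $\eta T_\eta^\dag$ and $\eta S_\eta^\dag$ tend to $\diag(0,1)T_1^\dag$ and $\diag(0,1)S_1^\dag$. The kernels of these limits are $e_2^\perp$ and $w^\perp$, where $w=(-\eps,1,\eps+\eps^3)$ spans $R(S_1)\cap(S_1e_1)^\perp$.

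The metric $\hat\rho$ is unchanged by a common positive factor. It is also lower semicontinuous in the operator norm, being a supremum of continuous functions. Hence \eqref{ker} gives
$$\liminf_{\eta\to0}\hat\rho(T_\eta^\dag,S_\eta^\dag)\ge\hat\delta(e_2^\perp,w^\perp)=\sqrt2\,\eps+O(\eps^3).$$
Letting $\eps\to0$ completes the proof.\qed

The factors in Theorem \ref{main} can be chosen holomorphically. Let the spaces be complex. A family $T(z)\in C(H,K)$ is \emph{holomorphic} in the sense of \cite[VII.1.2]{Ka} if there are a Banach space $E$ and holomorphic $U(z)\in B(E,H)$, $V(z)\in B(E,K)$ such that $U(z)$ maps $E$ bijectively onto $D(T(z))$ and $T(z)U(z)=V(z)$.

\begin{theorem}\label{hol}
For a family $T(z)$ holomorphic near $0\in\mathbb C$, the following are equivalent:
\begin{enumerate}
\item[$(1)$] $\limsup_{z\to0}\hat\rho(T(0),T(z))<1$;
\item[$(2)$] $T(z)=A(z)T(0)B(z)^{-1}$ near $0$, where $A(z)\in B(K)$ and $B(z)\in B(H)$ are holomorphic, $A(0)=I$ and $B(0)=I$.
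\end{enumerate}
\end{theorem}
\pf Theorem \ref{main} gives $(2)\Rightarrow(1)$. Conversely, let $\hat\rho(T(0),T(z))\le\eps<1$ on a disc about $0$. Put $P_t=P_{tT(0)}$ and $W_t(z)=(U(z),tV(z))$. By Lemma \ref{gap}, $P_tW_t(z)$ is an isomorphism of $E$ onto $G(tT(0))$. The operator
$$\Pi_t(z)=I-W_t(z)\big(P_tW_t(z)\big)^{-1}P_t$$
is a holomorphic idempotent with kernel $G(tT(z))$ and norm at most $1+(1-\eps^2)^{-1/2}$. In particular $\|\Pi_t(z)v\|\ge\dist(v,G(tT(z)))$.

Define $L(z)Z=(\Pi_t(z)ZP_t)_{t>0}$. This is an operator from $\mathcal D$ into the space of bounded families in $B(H\oplus K)$, with the supremum norm. Cauchy's estimates are uniform in $t$, so $L(z)=\sum_jL_jz^j$ with $\|L_j\|\le Mr^{-j}$ for some $M,r>0$. We have $\ker L(z)=\mathcal I(T(0),T(z))$. By Theorem \ref{dist}, every $w\in R(L(z))$ has a preimage of norm at most $\|w\|$. In particular $R(L_0)$ is closed.

We now solve $L(z)Z(z)=0$ by the usual recursion for regular operator functions (cf.\ \cite{Mu}). Put $Z_0=I$. Suppose that $Z_0,\dots,Z_{n-1}$ satisfy
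$$L(z)\sum_{j<n}Z_jz^j=z^nw_n+O(z^{n+1}),\qquad w_n=\sum_{j=1}^nL_jZ_{n-j}.$$
Dividing by $z^n$, we find $V_z\in\mathcal D$, bounded as $z\to0$, with $L(z)V_z=w_n+O(z)$. Then $L_0V_z\to w_n$, so $w_n\in R(L_0)$. Choose $Z_n$ with $L_0Z_n=-w_n$ and $\|Z_n\|\le\|w_n\|$. This continues the induction.

Since $r^n\|Z_n\|\le M\sum_{j<n}r^j\|Z_j\|$, we have $r^n\|Z_n\|\le(1+M)^n$. Thus $Z(z)=\sum_nZ_nz^n$ converges near $0$ and lies in $\mathcal I(T(0),T(z))$. It is coercive for small $z$, and Lemma \ref{onto} gives $(2)$.\qed

\section{Perturbation analysis for ill-posed equations $Tx=b$}

When $R(T)$ is not closed, $S^\dag b$ may be undefined for $b\in D(T^\dag)$, however close $S$ is to $T$. The right-hand side must therefore be allowed to move. The first theorem shows that $\rho$ measures exactly the resulting relative errors.

\begin{theorem}\label{ls}
Let $T,S\in C(H,K)$ and $\eps\ge0$.
\begin{enumerate}
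\item[$(1)$] $\rho(T,S)\le\eps$ if and only if, whenever $Tx=b$, there are $\bar x,\bar b$ with
$$S\bar x=\bar b,\qquad\|\bar x-x\|\le\eps\|x\|,\qquad\|\bar b-b\|\le\eps\|b\|.$$
\item[$(2)$] If $\hat\rho(T,S)\le\eps$, then for every $b\in D(T^\dag)$ there is $\bar b\in D(S^\dag)$, depending linearly on $b$, with
$$\|\bar b-b\|\le\sqrt2\,\eps\|b\|,\qquad\|S^\dag\bar b-T^\dag b\|\le\sqrt2\,\eps\|T^\dag b\|.$$
\end{enumerate}
\end{theorem}
\pf If $\rho(T,S)\le\eps$, take $\bar x=Bx$ and $\bar b=Ab$ with $A,B$ from \eqref{rho}. Conversely, the inequalities in $(1)$ give $\|(\bar x,t\bar b)-(x,tb)\|\le\eps\|(x,tb)\|$ for all $t$. For $(2)$, take $\bar b=\tilde Ab$ in the proof of Theorem \ref{mp}.\qed

Next we determine when two problems respond alike to a regularization method, uniformly in its parameter. Two lemmas are needed.

\begin{lemma}\label{acc}
Let $T,S$ be m-accretive operators on $H$, and put
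$$r=\sup_{t>0}\|(I+tT)^{-1}-(I+tS)^{-1}\|.$$
Then $r\le\hat\rho(T,S)\le2r/(1+r^2)$.
\end{lemma}
\pf The unitary map $(x,y)\mapsto(x+y,x-y)/\sqrt2$ carries $G(tT)$ and $G(tS)$ onto the graphs of the contractions $U=2(I+tT)^{-1}-I$ and $V=2(I+tS)^{-1}-I$. Pairing $(v,Uv)$ with $(-V^*w,w)$ gives $\|U-V\|\le2\delta(G(U),G(V))$. Hence $r\le\hat\rho(T,S)\le1$.

Let $\|v\|=1$. The segment from $(v,Uv)$ to $(v,Vv)$ has length at most $2r$, and it lies on a real line at distance at least $1$ from the origin. So it subtends an angle of at most $2\arctan r\le\pi/2$. Therefore $\hat\delta(G(U),G(V))\le\sin(2\arctan r)=2r/(1+r^2)$.\qed

\begin{lemma}\label{cong}
Self-adjoint operators $T,S$ on $H$ satisfy $\hat\rho(T,S)<1$ if and only if $S=C^*TC$ for some coercive $C$.
\end{lemma}
\pf Sufficiency follows from Theorem \ref{main}. Conversely, let $S=ATB^{-1}$ with $A,B$ coercive. Taking adjoints gives $S=(B^*)^{-1}TA^*$. Hence, for real $s$,
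$$Z_s=\big(e^sB+e^{-s}(A^*)^{-1}\big)\oplus\big(e^sA+e^{-s}(B^*)^{-1}\big)$$
is a coercive element of $\mathcal I(T,S)$, and $\|Z_s^{-1}\|=O(e^{-|s|})$. By Lemma \ref{onto}, $Z_s^{-1}G(S)=G(T)$. The operator
$$C\oplus D=\frac2\pi\int_{\mathbb R}Z_s^{-1}\,ds$$
is coercive and maps $G(S)$ into $G(T)$, hence onto it. So $S=D^{-1}TC$.

Put $M=A^*B$. For $\lambda\ge0$ the operator $M+\lambda I=A^*(B+\lambda(A^*)^{-1})$ is invertible. The holomorphic functional calculus, after complexification if necessary, gives
$$\frac2\pi\int_{\mathbb R}(e^sM+e^{-s}I)^{-1}\,ds=M^{-1/2}.$$
Thus $C=M^{-1/2}A^*$ and $D^*=BM^{-1/2}$. So $CD^*=I$, that is, $D^{-1}=C^*$.\qed

Let $f\colon[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $f(0)=1$ and $f(\infty)=0$. A regularization method with residual function $f$ produces $x-f(T^*T/\alpha)x$ from the exact data $Tx$; see \cite{EHN}. Tikhonov's method has $f(\lambda)=(1+\lambda)^{-1}$, and Showalter's has $f(\lambda)=e^{-\lambda}$.

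\begin{theorem}\label{semi}
Let $f$ be as above.
\begin{enumerate}
\item[$(1)$] Nonnegative self-adjoint operators $L,M$ on $H$ satisfy
$$\sup_{t>0}\|f(tL)-f(tM)\|<1$$
if and only if $M=C^*LC$ for some coercive $C$.
\item[$(2)$] Operators $T,S\in C(H,K)$ satisfy
$$\sup_{\alpha>0}\|f(T^*T/\alpha)-f(S^*S/\alpha)\|<1$$
if and only if $S=UTC$, with $C$ coercive and $U\colon\overline{R(T)}\to K$ a linear isometry.
\item[$(3)$] Suppose that $-T$ and $-S$ generate contraction semigroups on $H$, and that $q=\sup_{t>0}\|e^{-tT}-e^{-tS}\|<1$. Then $S=ATB^{-1}$ with $\|I-A\|,\|I-B\|\le2q/(1+q^2)$.
\end{enumerate}
\end{theorem}
\pf $(1)$. Both $f(tL)$ and $f(tM)$ lie between $0$ and $I$. So the supremum equals $1$ exactly when, possibly after exchanging $L$ and $M$, there are $t_n>0$ and unit vectors $x_n$ with
$$(f(t_nL)x_n,x_n)\to1,\qquad(f(t_nM)x_n,x_n)\to0.$$
This says that the spectral measures of $t_nL$ and $t_nM$ at $x_n$ converge weakly on $[0,\infty]$ to the point masses at $0$ and $\infty$. That condition does not involve $f$. We may therefore take $f(\lambda)=(1+\lambda)^{-1}$ and apply Lemmas \ref{acc} and \ref{cong}.

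$(2)$. By $(1)$, the condition means that $S^*S=(TC)^*(TC)$ for some coercive $C$. The assertion follows from the polar decompositions of $S$ and $TC$.

$(3)$. We have $(I+tT)^{-1}x=\int_0^\infty e^{-s}e^{-stT}x\,ds$, and likewise for $S$. So $r\le q$ in Lemma \ref{acc}, and Theorem \ref{main} applies.\qed

\section{Perturbation analysis for nonlinear equations $F(x)=b$}

In this section $\Omega\subset H$ is open and $F\colon\Omega\to K$ is continuously Fr\'echet differentiable. We first assume that, for some $T\in B(H,K)$,
\begin{equation}\label{hyp}
\hat\rho(F'(x),T)\le\eps<1\qquad(x\in\Omega).
\end{equation}
By Theorem \ref{main}, this means that $F'(x)=A_xTB_x^{-1}$ with $\|I-A_x\|,\|I-B_x\|\le\eps$. Regularization theory commonly uses one of the one-sided conditions $F'(x)=R_xT$ or $F'(x)=TR_x$, with $R_x$ close to $I$; see \cite{EHN,Kal}. Both are special cases of \eqref{hyp}.

A one-sided condition can be integrated along a segment, because $T$ stays on one side of the integral. This fails for $A_xTB_x^{-1}$. We use instead Hadamard's method of lifting segments (cf.\ \cite{Jo}), applied to the graphs of all the maps $tF$. Put
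$$\sigma=\sqrt{1-\eps^2},\qquad d(x)=\dist(x,H\setminus\Omega),\qquad p_t(x)=(x,tF(x)),$$
and write $P_t=P_{tT}$ and $J_t=(I+t^2T^*T)^{-1}$. The first coordinate of $P_t(h,k)$ is $J_t(h+tT^*k)$. Hence
\begin{equation}\label{J}
\|P_t(h,0)\|^2=(J_th,h)\longrightarrow\|P_{\ker T}h\|^2\qquad(t\to\infty).
\end{equation}

\begin{lemma}\label{lift}
Assume \eqref{hyp}, and let $x\in\Omega$ and $t\ge0$.
\begin{enumerate}
\item[$(1)$] If $v\in G(tT)$ and $\|v\|<\sigma d(x)$, there is $x'\in\Omega$ with
$$P_t\big(p_t(x')-p_t(x)\big)=v,\qquad\|p_t(x')-p_t(x)\|\le\|v\|/\sigma.$$
\item[$(2)$] If $x'\in\Omega$ and $c=p_t(x')-p_t(x)$ satisfies $\|c\|<\sigma d(x)$, then $\|P_tc\|\ge\sigma\|c\|$.
\end{enumerate}
\end{lemma}
\pf $(1)$. The derivative $p_t'(y)$ is an isomorphism of $H$ onto $G(tF'(y))$. By Lemma \ref{gap}, $\Phi_t=P_tp_t\colon\Omega\to G(tT)$ is a local diffeomorphism, and
$$\|\Phi_t'(y)h\|\ge\sigma\|p_t'(y)h\|\ge\sigma\|h\|.$$
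Let $\gamma$ be the maximal path with $\gamma(0)=x$ and $\Phi_t(\gamma(s))=\Phi_t(x)+sv$. Then
$$\|\gamma'\|\le\|(p_t\circ\gamma)'\|\le\|v\|/\sigma<d(x).$$
If $\gamma$ ended at some $s_0\le1$, it would have a limit in $\Omega$ there and could be continued. So $\gamma$ is defined on $[0,1]$, and we take $x'=\gamma(1)$.

$(2)$. For $0\le\tau\le t$ put $v_\tau=\Phi_\tau(x')-\Phi_\tau(x)$. Then $\|v_\tau\|\le\|c\|$. Let $\gamma_\tau$ be the path constructed in $(1)$ for $\tau$ and $v_\tau$. It suffices to prove that $\gamma_t(1)=x'$, since $(1)$ then gives $\|c\|\le\|v_t\|/\sigma=\|P_tc\|/\sigma$.

The map
$$\Theta(\tau,y)=\big(\tau,\,J_\tau(y+\tau^2T^*F(y))\big)$$
is a local diffeomorphism from $\mathbb R\times\Omega$ to $\mathbb R\times H$. Indeed, its second entry is the first coordinate of $\Phi_\tau(y)$, which parametrizes $G(\tau T)$. The paths $s\mapsto(\tau,\gamma_\tau(s))$ are lifts under $\Theta$ of a jointly continuous family of paths, and their initial points depend continuously on $\tau$. So they are jointly continuous, as one sees by covering a given lift with finitely many open sets on which $\Theta$ is a diffeomorphism.

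Thus $\tau\mapsto(\tau,\gamma_\tau(1))$ and $\tau\mapsto(\tau,x')$ are continuous lifts of the same path. They agree at $\tau=0$, because $\Phi_0(y)=(y,0)$. By uniqueness of lifts they agree at $\tau=t$.\qed

\begin{theorem}\label{reg}
Assume \eqref{hyp}. Let $F(x_*)=b$, $\|\bar b-b\|\le\eta$, $x_0\in H$ and $\alpha>0$. Put
\begin{align*}
e&=\big\|\alpha^{1/2}(\alpha I+T^*T)^{-1/2}(x_0-x_*)\big\|+\eta\,\alpha^{-1/2},\\
E(x)&=\big(\|x-x_*\|^2+\alpha^{-1}\|F(x)-b\|^2\big)^{1/2}.
\end{align*}
If $e<\sigma d(x_*)$, then the regularized equation
\begin{equation}\label{tik}
T^*(F(x)-\bar b)+\alpha(x-x_0)=0
\end{equation}
has a solution with $E(x)\le e/\sigma$. Every solution with $E(x)<\sigma d(x_*)$ satisfies this bound.
\end{theorem}
\pf Put $t=\alpha^{-1/2}$ and $v=P_t(x_0-x_*,t(\bar b-b))$. By \eqref{J}, $\|v\|\le e$. Equation \eqref{tik} is equivalent to $P_t(p_t(x)-p_t(x_*))=v$, and $E(x)=\|p_t(x)-p_t(x_*)\|$. The two assertions now follow from the two parts of Lemma \ref{lift}.\qed

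For example, let $x_0-x_*\in R((T^*T)^\nu)$ with $0<\nu\le\frac12$. The choice $\alpha=\eta^{2/(2\nu+1)}$ gives $e=O(\eta^{2\nu/(2\nu+1)})$, which is the rate of the linear theory.

\begin{theorem}\label{ift}
Suppose that $x\mapsto F'(x)$ is continuous on $\Omega$ for the metric $\hat\rho$. Then every nonempty level set of $F$ is a $C^1$ submanifold of $H$, and its tangent space at $x$ is $\ker F'(x)$. If $F'(x_*)$ is injective, then $F$ is injective near $x_*$.
\end{theorem}
\pf We work near a point $x_*$, and may assume that $x_*=0$ and $F(0)=0$. Put $T=F'(0)$ and $N=\ker T$. Shrink $\Omega$ to a ball $\|x\|<R$ on which \eqref{hyp} holds with $\eps=3/5$, so that $\sigma=4/5$.

\emph{Uniqueness.} Let $F(x)=F(x')$ with $\|x\|,\|x'\|<R/4$. For every $t$ we have $p_t(x')-p_t(x)=(x'-x,0)$, and this vector has norm less than $R/2<\sigma d(x)$. Lemma \ref{lift}$(2)$ and \eqref{J} give
\begin{equation}\label{uniq}
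\|P_N(x'-x)\|\ge\sigma\|x'-x\|.
\end{equation}
This proves the last assertion.

\emph{Existence.} Fix $v\in N$ with $\|v\|<R/5$. We look for a zero of $F$ in $v+N^\perp$. Since $(v,0)\in G(tT)$, Lemma \ref{lift}$(1)$ gives points $x_t=v+u_t$, $t>0$, with
$$(u_t,tF(x_t))\perp G(tT),\qquad\|p_t(x_t)\|\le\|v\|/\sigma<R/4.$$
In particular $u_t\perp N$ and $\|F(x_t)\|<R/(4t)$. We must show that $u_t$ converges in norm along a sequence $t\to\infty$.

For $s>t$, the vector
$$c=p_t(x_s)-p_t(x_t)=(u_s,0)+(0,tF(x_s))-(u_t,tF(x_t))$$
has norm less than $R/2<\sigma d(x_t)$. Lemma \ref{lift}$(2)$ gives $\|(I-P_t)c\|\le\frac34\|P_tc\|$. The middle term of $c$ has norm less than $Rt/(4s)$, and $P_t$ annihilates the last term. Taking the first coordinate of $(I-P_t)c$, we obtain
\begin{equation}\label{key}
\|(I-J_t)u_s-u_t\|\le\tfrac34(J_tu_s,u_s)^{1/2}+Rt/s.
\end{equation}

Choose $t_n\to\infty$ such that the spectral measures of $T^*T$ at $u_{t_n}$ converge weakly to a measure $\mu$ on $[0,\|T\|^2]$. Put
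$$j_t(\lambda)=(1+t^2\lambda)^{-1},\qquad\beta(t)=\Big(\int j_t\,d\mu\Big)^{1/2},\qquad m=\mu(\{0\})^{1/2}.$$
Then $\beta(t)\to m$ as $t\to\infty$. Fix $r>0$. In \eqref{key} take $t=t_n$ and $s=t_l$, apply the contraction $J_r$ to the vector on the left, and let $l\to\infty$. Since $0\le1-j_{t_n}\le1$ and $j_{t_n}(0)=1$, we get
$$\|J_ru_{t_n}\|\le\Big(\int_{\lambda>0}j_r^2\,d\mu\Big)^{1/2}+\tfrac34\beta(t_n).$$
As $n\to\infty$, the left side tends to $(\int j_r^2\,d\mu)^{1/2}\ge m$. Letting next $r\to\infty$ gives $m\le\frac34m$. Hence $m=0$.

Since $\|J_tu\|^2\le(J_tu,u)$, inequality \eqref{key} now yields
$$\limsup_{l\to\infty}\|u_{t_l}-u_{t_n}\|\le\tfrac74\beta(t_n)\longrightarrow0.$$
So $u_{t_n}$ converges to some $g(v)\in N^\perp$, with $\|v+g(v)\|<R/4$ and $F(v+g(v))=0$. Together with \eqref{uniq}, this shows that the zeros of $F$ in the open set $\{\|x\|<R/4,\ \|P_Nx\|<R/5\}$ form the graph of a Lipschitz map $g$ on the ball $\{v\in N:\|v\|<R/5\}$.

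\emph{Smoothness.} By \eqref{ker} and Lemma \ref{gap}, $\ker F'(x)$ is the graph of an operator $Y(x)\in B(N,N^\perp)$, which is norm continuous in $x$. Fix a zero $x=v+g(v)$. On a small enough ball about $x$, condition \eqref{hyp} holds with $F'(x)$ in place of $T$ and with $\eps$ as small as we please. The argument for \eqref{uniq} then gives
$$\dist(x'-x,\ker F'(x))=o(\|x'-x\|)$$
for zeros $x'=v'+g(v')$ tending to $x$. The bounded operator $P_{N^\perp}-Y(x)P_N$ vanishes on $\ker F'(x)$, and $g$ is Lipschitz. Therefore
$$g(v')-g(v)-Y(x)(v'-v)=o(\|v'-v\|).$$
So $g'(v)=Y(v+g(v))$, which is continuous in $v$. The tangent space at $x$ is the graph of $Y(x)$, namely $\ker F'(x)$.\qed

\begin{rem}{\rm
By Theorem \ref{main}, the hypothesis of Theorem \ref{ift} holds whenever $F'(x)=A(x)TB(x)$ with norm continuous invertible factors. The proof of Proposition \ref{cx} supplies such factors near $x_*$ if $F'(x_*)$ has closed range and $F'(x)$ is stable in the sense of Chen and Xue. So Theorem \ref{ift} contains the Hilbert space case of the level set theorem that follows from \cite{Ma}. Unlike theorems of Nash--Moser type, it uses no scale of spaces.

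It is not enough that the kernel and the closure of the range of $F'(x)$ be constant. On complex $\ell^2$ let $F(x)=\big(e^{-n^2}(e^{nx_n}-1)\big)_{n\ge1}$. Every $F'(x)$ is injective with dense range, but the zeros $2\pi ie_n/n$ accumulate at $0$.}
\end{rem}

\section{Conclusion}

Comparing two graphs in all the scaled graph inner products gives a notion of stable perturbation for every densely defined closed operator between Hilbert spaces. The stable perturbations are exactly the two-sided multiplicative perturbations with coercive factors, and $\hat\rho$ is their exact size. In this metric the Moore--Penrose inverse is globally Lipschitz, whether or not it is bounded. The same metric replaces the closed range hypothesis in the local theory of holomorphic families and in the implicit function theorem.

Two limitations remain. The optimal factors come from the Hahn--Banach theorem, and we give no formula for them. Theorem \ref{ift} describes the level sets of $F$, but does not assert that $F$ is locally conjugate to a linear map.

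\end{document}
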